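# Uniform and individual convergence rates for nonlinear functionals on convex density classes

Claude

*Autonomous unpublished manuscript*

**Summary:** Meister (2008) showed that, on a convex density class satisfying a Baire condition, every individual rate for a bounded continuous linear target is also a uniform rate. We extend this to all polynomial targets and to rational targets with comparable denominators. A weaker category condition suffices, continuity and boundedness of the target are not assumed, and an individual rate in probability yields a uniform rate in all moments for a non-randomized estimator. We also find the exact limit of the phenomenon for functionals $\int\varphi(f)$ with continuous $\varphi$, where $f$ is a directly observed density on the unit cube with values in a fixed compact interval around 1. The two kinds of rates coincide on all compact convex classes if and only if $\varphi$ is a polynomial. Two weaker forms of coincidence characterize the entire and the real-analytic integrands. These equivalences refer to arbitrary rate sequences, not only to powers of the sample size.

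*AMS subject classification:* Primary: 62G05, 62G20; Secondary: 41A10

*Key words and phrases:* Individual lower bounds, integral functionals, minimax rates, polynomial approximation, superefficiency

## 1 Introduction

A minimax lower bound allows the unfavourable density to change with the sample size, so it need not describe what happens at any fixed density. We ask for which estimation problems this distinction affects the rate of convergence.

Throughout, $\mathcal F$ is a non-empty convex set of densities on $\mathbb R^d$, equipped with the $L_1$-metric. The observations $X_1,\dots,X_n$ are i.i.d. with density $\Phi_d(f)$, where $f\in\mathcal F$ is unknown and $\Phi_d$ is a known affine, $L_1$-continuous map from $\mathcal F$ into the densities. Direct observation and deconvolution are the main examples. The target is $\Phi(f)$, where $\Phi$ maps $\mathcal F$ into a real normed space $(T,\|\cdot\|)$.

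An estimator $\hat f_n$ is a $T$-valued function of the data such that $\|\hat f_n-v\|$ is measurable for each $v\in T$. It may use independent auxiliary randomization unless we say otherwise. A *rate* is a positive sequence $b_n\to0$. Fix $k\ge1$. We call $(b_n)$ an *individual rate* if some estimator satisfies

$$\sup_n\, b_n^{-k}\,\mathbb E_f\|\hat f_n-\Phi(f)\|^k<\infty\qquad\text{for every }f\in\mathcal F,\tag{1.1}$$

and a *uniform rate* if some estimator satisfies

$$\sup_n\,\sup_{f\in\mathcal F}\, b_n^{-k}\,\mathbb E_f\|\hat f_n-\Phi(f)\|^k<\infty.\tag{1.2}$$

The minimax risk is $\mathcal R_n=\inf_{\hat f_n}\sup_f(\mathbb E_f\|\hat f_n-\Phi(f)\|^k)^{1/k}$.

Individual lower bounds for particular models are given by Devroye (1983), Birgé (1986) and Antos et al. (2000). Brown et al. (1997) study nonparametric superefficiency, and Fraysse (2009) studies the generic risk of wavelet procedures. In learning theory, individual rates are called universal rates; see Bousquet et al. (2021) and Høgsgaard et al. (2026).

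For nonlinear functionals, Ritov and Bickel (1990) and Antos and Kontoyiannis (2001) prove slow convergence in specific problems. Minimax rates over smoothness classes are studied by Bickel and Ritov (1988), Birgé and Massart (1995), Han et al. (2020) and Goldenshluger and Lepski (2022), among others.

The closest work is Meister (2008). He proves that individual rates are uniform rates when $\Phi$ is linear, continuous and bounded and $\mathcal F$ satisfies his Condition A: in every countable cover of $\mathcal F$ by relatively closed sets, some member has non-empty interior. His estimator is randomized, unless $T$ is a separable reflexive Banach space or $L_1(\mathbb R^d)$. We know of no earlier general result of this type for nonlinear targets.

We keep the two ideas of his proof, a category argument and the mixing of the data with artificial observations. We use several mixing weights and extrapolate, in the spirit of the simulation-extrapolation method of Cook and Stefanski (1994). The following weakening of Condition A is all we need.

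**Condition A\*.** *Whenever $\mathcal F$ is the union of an increasing sequence of relatively closed sets, one of these sets contains $(1-\varepsilon)f_0+\varepsilon\mathcal F$ for some $f_0\in\mathcal F$ and $\varepsilon\in(0,1]$.*

Section 2 contains the coincidence theorem, bounds for more general targets, and the converse results for integral functionals. Section 3 gives applications, and Section 4 contains the proofs.

## 2 Main results

Given $f_0\in\mathcal F$, write $f^{[s]}=(1-s)f_0+sf$ for $f\in\mathcal F$ and $s\in[0,1]$. A map from $\mathcal F$ into a vector space is *polynomial of degree at most $D$* if, for all $f_0,f\in\mathcal F$, its value at $f^{[s]}$ is a polynomial in $s$ of degree at most $D$. The property of such targets that matters is the following.

**Condition B.** *There are an integer $D\ge1$ and a constant $C_B$ such that, for all $f_0,f,g\in\mathcal F$ and $\varepsilon\in(0,1]$,*

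$$\|\Phi(f)-\Phi(g)\|\le C_B\,\varepsilon^{-D}\max_{0\le i\le D}\big\|\Phi(f^{[i\varepsilon/D]})-\Phi(g^{[i\varepsilon/D]})\big\|.$$

**Lemma 2.1**

*(a) Condition A\* holds if Condition A holds. It also holds if $\mathcal F$ contains all countable convex combinations of its members, in particular if $\mathcal F$ is closed.*

*(b) Condition B holds if $\Phi$ is polynomial of degree at most $D$.*

*(c) Condition B holds if $T=L_p(\mu)$, $1\le p\le\infty$, and $\Phi=P/Q$, where $P$ and $Q$ are polynomial maps into the measurable functions, their degrees sum to at most $D$, and there is a constant $\kappa$ with $0<Q(f)\le\kappa Q(g)$ $\mu$-a.e. for all $f,g\in\mathcal F$.*

Condition A\* is strictly weaker than Condition A. The class of densities on $[0,1]$ with $\|f\|_\infty<2$ is stable under countable convex combinations, but it is the union of the closed sets $\{\|f\|_\infty\le2-1/m\}$, which have empty interior.

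**Theorem 2.2** *Assume Conditions A\* and B, and let $(b_n)$ be a rate. Suppose that there is an estimator such that, for every $f\in\mathcal F$ and some $C(f)<\infty$,*

$$\mathbb P_f\big(\|\hat f_n-\Phi(f)\|>C(f)\,b_n\big)\le\tfrac14\qquad\text{for all sufficiently large }n.\tag{2.1}$$

*Then $\Phi$ is bounded and continuous, and there are a non-randomized estimator $\tilde f_n$ with values in $\Phi(\mathcal F)$ and a constant $C$ such that*

$$\sup_{f\in\mathcal F}\mathbb P_f\big(\|\tilde f_n-\Phi(f)\|>Cu^Db_n\big)\le e^{-u}\qquad\text{for all }n\ge1,\ u\ge1.\tag{2.2}$$

*In particular, $\tilde f_n$ satisfies (1.2) for every $k\ge1$.*

By Markov's inequality, (1.1) implies (2.1). Hence the case $D=1$ contains both parts of Meister's theorem, with weaker assumptions and a stronger conclusion.

For a general target, the possible loss is controlled by the approximation errors

$$E_D(\Phi)=\sup_{f_0,f\in\mathcal F}\ \inf_{p}\ \sup_{0\le s\le1}\|\Phi(f^{[s]})-p(s)\|,$$

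where $p$ runs over the polynomials of degree at most $D$ with coefficients in $T$.

**Theorem 2.3** *Assume Condition A\*. Let $\Phi$ be bounded, and let $(b_n)$ be an individual rate.*

*(a) There is a constant $K>1$ such that, for all $n$,*

$$\mathcal R_n\le\min_{D\ge1}K^D\big(b_n+E_D(\Phi)\big).$$

*If $E_D(\Phi)^{1/D}\to0$, then $(b_n^\gamma)$ is a uniform rate for every $\gamma\in(0,1)$.*

*(b) If $\limsup_DE_D(\Phi)^{1/D}<1$, then $(b_n^\gamma)$ is a uniform rate for some $\gamma>0$.*

For integral functionals, these sufficient conditions are also necessary. Let $I=[c-h,c+h]\subset[0,\infty)$ contain $1$ in its interior, and let $\mathcal D_I$ be the set of densities on $[0,1]^d$ with values in $I$. For continuous $\varphi:I\to\mathbb R$, consider

$$\Phi(f)=\int_{[0,1]^d}\varphi(f(x))\,dx,\qquad\Phi_d=\mathrm{Id}.\tag{2.3}$$

**Theorem 2.4** *In the problem (2.3), let $\mathcal F$ range over all compact convex subsets of $\mathcal D_I$, and let $(b_n)$ range over all individual rates on $\mathcal F$.*

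*(a) The sequence $(b_n)$ is always a uniform rate if and only if $\varphi$ is a polynomial.*

*(b) The sequence $(b_n^\gamma)$ is always a uniform rate for every $\gamma\in(0,1)$ if and only if $\varphi$ extends to an entire function.*

*(c) There is always some $\gamma>0$, which may depend on $\mathcal F$ and $(b_n)$, for which $(b_n^\gamma)$ is a uniform rate if and only if $\varphi$ extends holomorphically to a complex neighbourhood of $I$.*

All three converses come from one construction. Let $E_D(\varphi)$ be the error of best uniform approximation of $\varphi$ on $I$ by polynomials of degree at most $D$.

**Proposition 2.5** *In the problem (2.3), suppose that $\varphi$ is not a polynomial. Let $K\ge1$, and let $\mathcal N$ be an infinite set of positive integers. Then there are a compact convex class $\mathcal F\subset\mathcal D_I$, a non-increasing individual rate $(b_n)$ on $\mathcal F$, degrees $D_1<D_2<\cdots$ in $\mathcal N$, sample sizes $n_1<n_2<\cdots$ and numbers $t_j$ such that*

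$$e^{-\sqrt{D_j}}E_{D_j}(\varphi)\le t_j\le E_{D_j}(\varphi),\qquad b_{n_j}=e^{-KD_j}t_j,\qquad\mathcal R_{n_j}\ge t_j/16.$$

The rates in Proposition 2.5 are step sequences. We do not determine which integrands would appear in Theorem 2.4 if only the rates $n^{-\alpha}$ were admitted. Coincidence can fail completely for such rates too, as the $L_1$-distance to the uniform density shows.

**Proposition 2.6** *In the problem (2.3), let $d=1$, $I=[0,2]$ and $\varphi(x)=|x-1|$. For every rate $(c_n)$, however slow, there is a compact convex class $\mathcal F\subset\mathcal D_I$ on which $(n^{-1/2})$ is an individual rate and $(c_n)$ is not a uniform rate.*

## 3 Applications and discussion

### 3.1 Functionals of a directly observed density

Theorem 2.2 turns minimax lower bounds into lower bounds at a fixed density. Assume Conditions A\* and B, and let $(b_n)$ be a rate with $\limsup_n\mathcal R_n/b_n=\infty$. Then for every estimator there is one $f\in\mathcal F$ such that

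$$\limsup_{n\to\infty}\mathbb P_f\big(\|\hat f_n-\Phi(f)\|>Cb_n\big)\ge\tfrac14\qquad\text{for every }C.\tag{3.1}$$

This applies to $\int f^p$ for positive integers $p$ and to integrated squared derivatives, on every closed convex class on which they are finite. Convex constraints such as monotonicity or symmetry may be imposed, and no explicit family of unfavourable densities is needed.

The entropy integrand $\varphi(x)=-x\log x$ behaves differently. If $0\notin I$, some positive power of each individual rate is a uniform rate, but the power cannot always be taken close to one. If $0\in I$, there is a compact convex class with an individual rate no positive power of which is uniform. For $\varphi(x)=e^x$, every power below one is uniform, yet exact coincidence fails on some compact convex class.

### 3.2 Density deconvolution

Convolution with a known error density is affine and $L_1$-continuous, and Condition B does not involve $\Phi_d$. Thus (3.1) holds for the estimation of $\int f^2$ from contaminated data over a Sobolev ball of densities, whatever the error density. Minimax rates for this problem are studied by Butucea (2007).

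### 3.3 Nonparametric regression

Let $f(x,y)$ be the joint density of a covariate in $[0,1]^d$ and a bounded response. The linear theory treats the pair $(\int f\,dy,\int yf\,dy)$, but not the regression function $\int yf\,dy/\int f\,dy$ itself when the design density is unknown.

If all design densities lie between two positive constants, Lemma 2.1(c) applies to this quotient with $D=2$. On every convex class of such joint densities satisfying Condition A\*, individual and uniform rates for the regression function therefore coincide, in each $L_p$-norm with $1\le p\le\infty$. The same holds for the conditional variance function, with $D=4$.

As in Meister (2008), the uniform estimators depend on quantities supplied by a category argument. They establish which rates are attainable and are not intended for computation.

## 4 Proofs

**Proof of Lemma 2.1:** (a) Every element of $(1-\varepsilon)f_0+\varepsilon\mathcal F$ is within $2\varepsilon$ of $f_0$. This gives the first assertion.

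The second is a gliding hump argument; compare Jameson (1972) for sets stable under convex series. Suppose that the closed cover $(A_m)$ violates Condition A\*. Starting from $\varepsilon_0=1$ and $\mathcal F_0=\mathcal F$, we choose $g_m\in\mathcal F$ and $0<\varepsilon_m\le\varepsilon_{m-1}/2$ so that

$$\mathcal F_m=\sum_{l\le m}(\varepsilon_{l-1}-\varepsilon_l)g_l+\varepsilon_m\mathcal F$$

is disjoint from $A_m$. This is possible because $\mathcal F_{m-1}$ contains a point $\sum_{l<m}(\varepsilon_{l-1}-\varepsilon_l)g_l+\varepsilon_{m-1}g_m$ outside the closed set $A_m$, and $\mathcal F_m$ lies within $2\varepsilon_m$ of that point. The density $\sum_{l\ge1}(\varepsilon_{l-1}-\varepsilon_l)g_l$ belongs to every $\mathcal F_m$, since its normalized tails belong to $\mathcal F$. Hence it belongs to no $A_m$, a contradiction.

(b) For a polynomial $p$ of degree at most $D$, Lagrange's formula gives

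$$p(1)=\sum_{i=0}^D\omega_i\,p(i\varepsilon/D),\qquad\sum_{i=0}^D|\omega_i|\le\sum_{i=0}^D\frac{(D/\varepsilon)^D}{i!\,(D-i)!}\le\Big(\frac{2e}{\varepsilon}\Big)^D.\tag{4.1}$$

Apply this to $p(s)=\Phi(f^{[s]})-\Phi(g^{[s]})$.

(c) Apply (4.1) to $p(s)=P(f^{[s]})Q(g^{[s]})-P(g^{[s]})Q(f^{[s]})$ and divide by $Q(f)Q(g)$. This gives, $\mu$-a.e.,

$$|\Phi(f)-\Phi(g)|\le\kappa^2\sum_{i=0}^D|\omega_i|\,\big|\Phi(f^{[i\varepsilon/D]})-\Phi(g^{[i\varepsilon/D]})\big|.$$

Taking norms completes the proof. $\square$

From now on, fix an enumerated countable dense subset $\mathcal G$ of $\mathcal F$.

**Lemma 4.1** *Assume Condition A\* and (2.1). There are $f_0\in\mathcal F$, $\varepsilon\in(0,1/12]$ and an integer $M\ge1$ such that $(f,s)\mapsto\Phi(f^{[s]})$ is continuous on $\mathcal F\times[0,\varepsilon]$ and*

$$\mathbb P_{f^{[s]}}\big(\|\hat f_n-\Phi(f^{[s]})\|>Mb_n\big)\le\tfrac14\qquad(f\in\mathcal F,\ s\le\varepsilon,\ n\ge M).\tag{4.2}$$

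*Under (1.1), the same statement holds with (4.2) replaced by*

$$\mathbb E_{f^{[s]}}\|\hat f_n-\Phi(f^{[s]})\|^k\le(Mb_n)^k\qquad(f\in\mathcal F,\ s\le\varepsilon,\ n\ge1).\tag{4.3}$$

**Proof:** Let $A_m$ be the set of all $f\in\mathcal F$ with $\mathbb P_f(\|\hat f_n-\Phi(f)\|>mb_n)\le1/4$ for all $n\ge m$. These sets increase to $\mathcal F$.

Let $f_l\in A_m$ converge to $f\in\mathcal F$, and choose $m'\ge m$ with $f\in A_{m'}$. For fixed $n$, the sample laws converge in total variation. So for $n\ge m'$ and large $l$, the events $\{\|\hat f_n-\Phi(f_l)\|\le m'b_n\}$ and $\{\|\hat f_n-\Phi(f)\|\le m'b_n\}$ both have $\mathbb P_f$-probability above $1/2$, and they intersect. Thus $\limsup_l\|\Phi(f_l)-\Phi(f)\|\le2m'b_n$. Letting $n\to\infty$ shows that $\Phi(f_l)\to\Phi(f)$.

Consequently, for $n\ge m$ and $\eta>0$,

$$\mathbb P_f\big(\|\hat f_n-\Phi(f)\|>mb_n+\eta\big)\le\liminf_l\mathbb P_{f_l}\big(\|\hat f_n-\Phi(f_l)\|>mb_n\big)\le\tfrac14.$$

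Letting $\eta\downarrow0$ gives $f\in A_m$. So $A_m$ is closed, and $\Phi$ restricted to $A_m$ is continuous. By Condition A\*, some $A_M$ contains $(1-\varepsilon)f_0+\varepsilon\mathcal F$. By convexity it contains every $f^{[s]}$ with $s\le\varepsilon$, and $\varepsilon$ may be decreased.

Under (1.1), use instead the sets $A_m'=\{f:\mathbb E_f\|\hat f_n-\Phi(f)\|^k\le(mb_n)^k\text{ for all }n\}\subset A_{4m}$. If $f_l\in A'_m$ converges to $f\in\mathcal F$, then $\Phi(f_l)\to\Phi(f)$ by the above. Hence, for every $R>0$,

$$\mathbb E_f\min\{R,\|\hat f_n-\Phi(f)\|\}^k=\lim_l\mathbb E_{f_l}\min\{R,\|\hat f_n-\Phi(f_l)\|\}^k\le(mb_n)^k.$$

So $A'_m$ is closed, and we conclude as before. $\square$

Since $[0,\varepsilon]$ is compact, the continuity in Lemma 4.1 implies

$$\inf_{g\in\mathcal G}\ \sup_{0\le s\le\varepsilon}\|\Phi(g^{[s]})-\Phi(f^{[s]})\|=0\qquad\text{for every }f\in\mathcal F.\tag{4.4}$$

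**Proof of Theorem 2.2:** We use a majority vote over blocks, as in Nemirovsky and Yudin (1983), and combine confidence levels as in Devroye et al. (2016). The additional observation is that a block of size $n/m$ can simulate a sample of size $n$ if the mixing weight is of order $1/m$. This is why no regularity of $(b_n)$ is needed.

Take $f_0,\varepsilon,M$ from Lemma 4.1. Fix $n\ge M$ and put $\rho=Mb_n$. For each integer $m\ge1$, let $\Sigma_m=\{i\varepsilon/(mD):0\le i\le D\}$, and form $m$ disjoint blocks of $\lfloor n/m\rfloor$ observations. The blocks are empty if $m>n$.

For $s\in\Sigma_m$, consider the following experiment.

1. Choose one of the $m$ blocks uniformly at random.
2. Generate $n$ independent observations from $\Phi_d(f_0)$, and mark each independently with probability $s$.
3. If more than $\lfloor n/m\rfloor$ are marked, declare failure. Otherwise, replace the marked observations by successive members of the block, and apply $\hat f_n$ to the resulting sample.

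Let $\pi_{m,s}(v,r)$ be the conditional probability, given the data, that the experiment succeeds and its output is within distance $r$ of $v$. This is a non-randomized statistic. It is the average of $m$ independent $[0,1]$-valued variables, one for each block.

By Markov's inequality, the failure probability is at most $ns/(\lfloor n/m\rfloor+1)\le ms\le1/12$. With an unlimited block, the experiment would produce an i.i.d. sample from $\Phi_d(f^{[s]})$. Hence (4.2) gives $\mathbb E_f\,\pi_{m,s}(\Phi(f^{[s]}),\rho)\ge3/4-1/12=2/3$. By Hoeffding's inequality,

$$\mathbb P_f\big(\pi_{m,s}(\Phi(f^{[s]}),\rho)\le\tfrac12\big)\le e^{-m/18}.\tag{4.5}$$

Say that $g\in\mathcal F$ *passes level $m$* if $\pi_{m,s}(\Phi(g^{[s]}),2\rho)>1/2$ for all $s\in\Sigma_m$. Two events of probability above $1/2$ intersect. So if $g$ and $g'$ both pass level $m$, then $\|\Phi(g^{[s]})-\Phi(g'^{[s]})\|\le4\rho$ for all $s\in\Sigma_m$. Condition B, applied with $\varepsilon/m$, yields

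$$\|\Phi(g)-\Phi(g')\|\le4C_B(m/\varepsilon)^D\rho.\tag{4.6}$$

Let $J(g)$ be the least $m$ such that $g$ passes all levels $m'\ge m$, with $J(g)=\infty$ if there is none. Let $\tilde g$ be the first element of $\mathcal G$ that minimizes $J$ over $\mathcal G$, and put $\tilde f_n=\Phi(\tilde g)$. This estimator is measurable and non-randomized.

Fix $f$ and $m$. Let $\Omega_m$ be the event that $\pi_{m',s}(\Phi(f^{[s]}),\rho)>1/2$ for all $m'\ge m$ and $s\in\Sigma_{m'}$. By (4.5), $\mathbb P_f(\Omega_m^c)\le19(D+1)e^{-m/18}$. By (4.4), some $g\in\mathcal G$ satisfies $\|\Phi(g^{[s]})-\Phi(f^{[s]})\|\le\rho$ for all $s\le\varepsilon$. On $\Omega_m$ we have $J(\tilde g)\le J(g)\le m$, so both $\tilde g$ and $f$ pass level $m$. By (4.6),

$$\mathbb P_f\big(\|\tilde f_n-\Phi(f)\|>4C_BM(m/\varepsilon)^Db_n\big)\le19(D+1)e^{-m/18}.$$

The choice $m=\lceil18u+18\log(19(D+1))\rceil$ proves (2.2) for $n\ge M$.

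Now take $n=M$ and $m=M+1$. The blocks are empty, so $\pi_{m,s}$ is deterministic and equal to its expectation. Therefore every $f\in\mathcal F$ passes level $m$, and (4.6) shows that $\Phi$ is bounded. For the finitely many $n<M$ we may thus use $\tilde f_n=\Phi(f_0)$ and enlarge $C$.

Continuity of $\Phi$ follows from Condition B and Lemma 4.1. Integrating (2.2) gives (1.2). $\square$

**Lemma 4.2** *Assume Condition A\* and (1.1), and take $f_0,\varepsilon,M$ as in (4.3). For every $n$ and every non-empty finite set $\Sigma\subset[0,\varepsilon]$ there is a $\mathcal G$-valued statistic $\tilde g$ such that, for all $f\in\mathcal F$,*

$$\Delta:=\sum_{s\in\Sigma}\|\Phi(\tilde g^{[s]})-\Phi(f^{[s]})\|\qquad\text{satisfies}\qquad(\mathbb E_f\Delta^k)^{1/k}\le3|\Sigma|Mb_n.$$

**Proof:** Construct a sample $X^{[s]}$ by keeping each observation independently with probability $s$ and otherwise replacing it by an independent draw from $\Phi_d(f_0)$. This sample is i.i.d. from $\Phi_d(f^{[s]})$. Put

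$$\Lambda(g)=\sum_{s\in\Sigma}\mathbb E\big(\|\hat f_n(X^{[s]})-\Phi(g^{[s]})\|\ \big|\ X_1,\dots,X_n\big).$$

Let $\tilde g$ be the first $g\in\mathcal G$ with $\Lambda(g)\le\inf_{\mathcal G}\Lambda+|\Sigma|Mb_n$. By (4.4), $\inf_{\mathcal G}\Lambda\le\Lambda(f)$. Hence

$$\Delta\le\Lambda(\tilde g)+\Lambda(f)\le2\Lambda(f)+|\Sigma|Mb_n.$$

Finally, $(\mathbb E_f\Lambda(f)^k)^{1/k}\le|\Sigma|Mb_n$ by (4.3) and the inequalities of Jensen and Minkowski. $\square$

**Proof of Theorem 2.3:** We use the estimator $\Phi(\tilde g)$ from Lemma 4.2. Put $\psi(s)=\Phi(\tilde g^{[s]})-\Phi(f^{[s]})$, so that the estimation error is $\|\psi(1)\|$.

(a) Take $\Sigma=\{i\varepsilon/D:0\le i\le D\}$. The uniform distance from $\psi$ to the polynomials of degree at most $D$ is at most $2E_D(\Phi)$. So (4.1) gives

$$\|\psi(1)\|\le2E_D(\Phi)+(2e/\varepsilon)^D\big(\Delta+2E_D(\Phi)\big).$$

Lemma 4.2 now proves the bound with $K=12eM/\varepsilon$.

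If $E_D(\Phi)^{1/D}\to0$, take $D=\lceil(1-\gamma)\log(1/b_n)/\log K\rceil$. For large $n$ we have $K^D\le Kb_n^{\gamma-1}$ and $E_D(\Phi)\le K^{-D/(1-\gamma)}\le b_n$. Hence $\mathcal R_n\le2Kb_n^\gamma$ for large $n$, and $\mathcal R_n$ is finite for all $n$.

(b) We use a real-variable form of the Hölder stability of analytic continuation; compare Demanet and Townsend (2019). If a polynomial $p$ of degree at most $D$ satisfies $\|p\|\le1$ on $[0,\ell]$, then for $\sigma>0$

$$\|p'\|\le2D^2/\ell\ \text{ on }[0,\ell],\qquad\|p\|\le(\sqrt\sigma+\sqrt{1+\sigma})^{2D}\ \text{ on }[0,(1+\sigma)\ell].\tag{4.7}$$

These are the inequalities of Markov and Chebyshev (see DeVore and Lorentz, 1993). They extend to $T$-valued polynomials by the Hahn–Banach theorem.

Choose $q\in(0,1)$ and $R\ge2\sup_f\|\Phi(f)\|$ with $2E_D(\Phi)<Rq^D$ for all $D\ge0$. Then $\|\psi\|\le R$, and for each $D$ there is a polynomial $p_D$ of degree at most $D$ with $\|\psi-p_D\|\le Rq^D$ on $[0,1]$.

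Let $D$ be the least positive integer with $q^D\le b_n$, and let $\Sigma=\{i\varepsilon/(2D^2):0\le i\le2D^2\}$. The first inequality in (4.7) gives $\sup_{[0,\varepsilon]}\|p_D\|\le2\max_\Sigma\|p_D\|$. Therefore

$$\|\psi\|\le2\Delta+3Rb_n\qquad\text{on }[0,\varepsilon].\tag{4.8}$$

Define $\sigma>0$ by $(\sqrt\sigma+\sqrt{1+\sigma})^2=q^{-1/2}$. We claim that, for $u>0$ and $0<\ell\le1$,

$$\|\psi\|\le Ru\ \text{ on }[0,\ell]\quad\Longrightarrow\quad\|\psi\|\le3R(u/q)^{1/2}\ \text{ on }[0,\min\{1,(1+\sigma)\ell\}].$$

This is trivial for $u\ge1$. Otherwise, choose an integer $r\ge0$ with $q^{r+1}<u\le q^r$. Then $\|p_r\|\le2Rq^r$ on $[0,\ell]$. By (4.7), $\|p_r\|\le2Rq^{r/2}$ on the longer interval, and the claim follows.

Starting from (4.8), apply the claim $J$ times, where $(1+\sigma)^J\varepsilon\ge1$. We obtain $\|\psi(1)\|\le C(\Delta+b_n)^\theta$, with $\theta=2^{-J}$ and $C$ independent of $f$ and $n$. Jensen's inequality and Lemma 4.2 give $\mathcal R_n=O((D^2b_n)^\theta)=O(b_n^{\theta/2})$. $\square$

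The construction for Proposition 2.5 rests on the next lemma. It shows that mixing with a suitable oscillating background makes any continuous integrand exponentially closer to a polynomial. Iterated convolution of uniform densities is a classical way to obtain such derivative bounds (Hörmander, 1983, Section 1.3).

**Lemma 4.3** *Let $V$ be the sum of $D+1$ independent variables uniform on $[-h/(D+1),h/(D+1)]$. Put*

$$G(\lambda,w)=\mathbb E\,\varphi\big(c+(1-\lambda)V+w\big),\qquad0\le\lambda\le1,\ |w|\le\lambda h.$$

*There are continuous functions $a_0,\dots,a_D$ on $[0,1/2]$ such that*

$$\Big|G(\lambda,w)-\sum_{r=0}^Da_r(\lambda)w^r\Big|\le(2e\lambda)^{D+1}E_D(\varphi)\qquad(0\le\lambda\le\tfrac12,\ |w|\le\lambda h).$$

**Proof:** Extend $\varphi$ continuously to $\mathbb R$, and write $V=U_1+\dots+U_{D+1}$. Put $u=(1-\lambda)h/(D+1)$ and $\delta\varphi(x)=\varphi(x+u)-\varphi(x-u)$. The derivative of the average of $\varphi$ over $[x-u,x+u]$ is $\delta\varphi(x)/(2u)$. Hence, for $0\le r\le D+1$,

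$$\partial_w^rG(\lambda,w)=(2u)^{-r}\,\mathbb E\,(\delta^r\varphi)\big(c+w+(1-\lambda)(U_1+\dots+U_{D+1-r})\big).$$

In particular, $a_r(\lambda)=\partial_w^rG(\lambda,0)/r!$ is continuous on $[0,1/2]$.

For $r=D+1$ and $|w|\le\lambda h$, the difference involves only points of $I$, and it annihilates polynomials of degree at most $D$. Thus $|\partial_w^{D+1}G|\le u^{-(D+1)}E_D(\varphi)$. The Taylor remainder at $w=0$ is therefore at most

$$\frac{(\lambda h/u)^{D+1}}{(D+1)!}E_D(\varphi)\le\Big(\frac{e\lambda}{1-\lambda}\Big)^{D+1}E_D(\varphi)\le(2e\lambda)^{D+1}E_D(\varphi).\qquad\square$$

**Proof of Proposition 2.5:** We take $d=1$. For larger $d$, let the densities depend on the first coordinate only; the other coordinates then amount to randomization. Since $\varphi$ is not a polynomial, $E_D(\varphi)>0$ for all $D$.

*Step 1: The class.* Choose $\tau_1\in(0,1)$ so small that

$$(1-v)/(1-\tau_1)\in I\qquad\text{for all }0\le v\le(c+h)\tau_1.\tag{4.9}$$

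Given $\tau_j$, choose $D_j\in\mathcal N$, larger than the previous degrees, with $e^{-\sqrt{D_j}}\le\tau_j$. Put

$$t_j=\tau_jE_{D_j}(\varphi),\qquad\beta_j=e^{-KD_j}t_j,\qquad\tau_{j+1}=\min\{\tau_j/2,\beta_j\}.$$

Then $\beta_j\downarrow0$. The intervals $S_j=(\tau_{j+1},\tau_j]$ partition $(0,\tau_1]$, and $\tau_j/2\le|S_j|\le\tau_j$.

Divide $S_j$ into $N_j$ equal cells $S_{j,i}$, and set

$$n_j=\big\lceil N_j^{\,1-1/(D_j+1/2)}\big\rceil.$$

The integers $N_j$ are chosen successively, so large that $n_j>n_{j-1}$ and that the requirements of Steps 2 and 3 are met.

Let $V_j$, $G_j$ and $a_{j,r}$ be the objects of Lemma 4.3 for $D=D_j$. On each cell of $S_j$, let $\eta_j$ be a copy of the quantile function of $V_j$, with its argument rescaled to that cell. Thus $|\eta_j|\le h$, and the value of $\eta_j$ at a uniform point of any cell has the law of $V_j$.

Consider all parameters $(\lambda_j),(w_{j,i})$ with

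$$\lambda_j\ge0,\qquad\sum_j\lambda_j\le1,\qquad|w_{j,i}|\le\lambda_jh.$$

Let $\mathcal F$ consist of the corresponding functions

$$f=c+(1-\lambda_j)\eta_j+w_{j,i}\ \text{ on }S_{j,i},\qquad f=y\ \text{ on }(\tau_1,1],$$

where the constant $y$ is determined by $\int f=1$. By (4.9), $\mathcal F\subset\mathcal D_I$. The parameter set is convex and compact in the product topology. The map from parameters to $L_1$ is affine and, by dominated convergence, continuous. So $\mathcal F$ is convex and compact. Moreover,

$$\Phi(f)=(1-\tau_1)\varphi(y)+\sum_l\frac{|S_l|}{N_l}\sum_iG_l(\lambda_l,w_{l,i}).\tag{4.10}$$

*Step 2: The individual rate.* Fix $j$ and $N_1,\dots,N_{j-1}$, and write $D,N,n$ for $D_j,N_j,n_j$. Put $\mu_r=N^{-1}\sum_iw_{j,i}^r$, with $\mu_0=1$, and

$$\xi=\big(y,\ (\lambda_l,w_{l,\cdot})_{l<j},\ \lambda_j,\ \mu_1,\dots,\mu_D\big).$$

This vector lies in the compact convex set $\Xi$ defined by $y\in I$, $0\le\lambda_l\le1$, $|w_{l,i}|\le\lambda_lh$ and $|\mu_r|\le h^r$. On $\Xi$, define the continuous function

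$$H(\xi)=(1-\tau_1)\varphi(y)+\sum_{l<j}\frac{|S_l|}{N_l}\sum_iG_l(\lambda_l,w_{l,i})+|S_j|\sum_{r=0}^Da_{j,r}\big(\min\{\lambda_j,\tfrac12\}\big)\mu_r.$$

Neither $\Xi$ nor $H$ depends on $N$ or on later choices. By (4.10) and Lemma 4.3,

$$2e\lambda_j\le e^{-K}\quad\Longrightarrow\quad|\Phi(f)-H(\xi)|\le\beta_j+\tau_{j+1}\|\varphi\|_\infty\le(1+\|\varphi\|_\infty)\beta_j.\tag{4.11}$$

We show that $\xi$ can be estimated consistently from $n$ observations as $N\to\infty$, uniformly in $f$ and in the later choices. Since $\eta_l$ has mean zero on each cell,

$$y=\frac{\int_{\tau_1}^1f}{1-\tau_1},\qquad1-\lambda_l=\frac{\int_{S_l}\eta_lf}{|S_l|\,\mathbb EV_l^2}\ \ (l\le j),\qquad c+w_{l,i}=\frac{\int_{S_{l,i}}f}{|S_{l,i}|}\ \ (l<j).$$

These are expectations of functions bounded independently of $N$, so sample means estimate them.

For $1\le r\le D$, let $W_r$ be the proportion of the $r$-element subsets of the sample that lie within a single cell of $S_j$. The cell probabilities are $p_i=|S_j|(c+w_{j,i})/N\le(c+h)/N$. Hence

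$$\mathbb E_f\,N^{r-1}W_r=N^{r-1}\sum_ip_i^r=|S_j|^r\sum_{l=0}^r\binom rlc^{r-l}\mu_l.\tag{4.12}$$

Disjoint subsets give independent indicators. Among all pairs of subsets, a proportion $O(n^{-l})$ shares exactly $l\ge1$ indices. For such a pair, both indicators equal one with probability $\sum_ip_i^{2r-l}=O(N^{1-2r+l})$. Therefore

$$\operatorname{Var}_f(N^{r-1}W_r)\le C\sum_{l=1}^r\frac{N^{l-1}}{n^l}\le CD\,N^{-1/(2D+1)},$$

where $C$ depends only on $D$ and $I$. The triangular system (4.12) has coefficients independent of $N$. Solving it gives uniformly consistent estimates of $\mu_1,\dots,\mu_D$.

Let $\hat\xi$ be the Euclidean projection of the vector of all these estimates onto $\Xi$. As $H$ is bounded and uniformly continuous, we may choose $N_j$ so large that

$$\mathbb E_f|H(\hat\xi)-H(\xi)|^k\le\beta_j^k\qquad\text{for all }f\in\mathcal F.\tag{4.13}$$

For sample sizes in $[n_j,n_{j+1})$, use the estimator $H(\hat\xi)$ based on the first $n_j$ observations, and define the rate to be $\beta_j$. For sample sizes below $n_1$, use the estimator $0$ and the rate $\beta_1$.

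For each fixed $f\in\mathcal F$ we have $\lambda_j\to0$, so (4.11) applies for all large $j$. Together with (4.13), this bounds the $k$-th root of the risk by $(2+\|\varphi\|_\infty)\beta_j$. The finitely many remaining risks are finite. Thus (1.1) holds.

*Step 3: The minimax lower bound.* We use moment matching, as in Lepski et al. (1999) and Wu and Yang (2016), with a collision bound of the kind used by Raskhodnikova et al. (2009). Keep the abbreviations $D,N,n$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-h,h]$ of total variation one which annihilates the polynomials of degree at most $D$ and integrates $\varphi(c+\cdot)$ to $E_D(\varphi)$. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. These are probability measures with equal moments up to order $D$, and

$$\int\varphi(c+x)\,(\nu_1-\nu_0)(dx)=2E_D(\varphi).$$

For $\iota\in\{0,1\}$, define a prior on $\mathcal F$ by taking $\lambda_j=1$, all other $\lambda_l=0$, and $w_{j,1},\dots,w_{j,N}$ i.i.d. from $\nu_\iota$. Under these priors,

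$$y=\Big(1-c\tau_1-\frac{|S_j|}{N}\sum_iw_{j,i}\Big)\Big/(1-\tau_1).$$

As $N\to\infty$, this has the same limit in probability under both. By (4.10) and the law of large numbers, $\Phi(f)$ converges in probability to constants $\theta_\iota$ with $\theta_1-\theta_0=2|S_j|E_D(\varphi)\ge t_j$. So for large $N$, the event $|\Phi(f)-\theta_\iota|>t_j/4$ has probability at most $1/8$ under prior $\iota$.

To compare the two laws of the data, define $g_{i,x}$ for $|x|\le h$ by

$$g_{i,x}=\begin{cases}c+\eta_l&\text{on }S_l,\ l\ne j,\\ N(c+x)&\text{on }S_{j,i},\\ 0&\text{on }S_j\setminus S_{j,i},\\ (1-c\tau_1-|S_j|x)/(1-\tau_1)&\text{on }(\tau_1,1].\end{cases}$$

By (4.9) this is a density. It is affine in $x$, and $f=N^{-1}\sum_ig_{i,w_{j,i}}$. So the sample can be generated by drawing independent uniform labels $i_1,\dots,i_n\in\{1,\dots,N\}$ and then drawing $X_a$ from $g_{i_a,w_{j,i_a}}$. Given the labels, its joint density under prior $\iota$ is

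$$\prod_{i=1}^N\int\prod_{a:\,i_a=i}g_{i,x}(z_a)\,\nu_\iota(dx).$$

If no label occurs more than $D$ times, each integrand is a polynomial in $x$ of degree at most $D$, and this density does not depend on $\iota$. The total variation distance between the two laws of the data is thus at most

$$\binom n{D+1}N^{-D}\le2^{D+1}N^{-1/(2D+1)},$$

which is at most $1/4$ for large $N$.

Given any estimator, decide for the index $\iota$ whose $\theta_\iota$ is nearer to it. The two error probabilities of this test sum to at least $3/4$, and an error means that the estimator is at least $t_j/2$ away from the correct $\theta_\iota$. Hence the two probabilities of $|\hat f_n-\Phi(f)|\ge t_j/4$ sum to at least $3/4-2/8=1/2$. One of them is at least $1/4$, and so $\mathcal R_{n_j}\ge t_j/16$. $\square$

**Proof of Theorem 2.4:** We use Bernstein's theorem (see DeVore and Lorentz, 1993, Chapter 7). It states that $\varphi$ extends holomorphically to a neighbourhood of $I$ if and only if $\limsup_DE_D(\varphi)^{1/D}<1$, and to an entire function if and only if $E_D(\varphi)^{1/D}\to0$.

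Compact convex classes satisfy Condition A\*, polynomial integrands give polynomial targets, and $E_D(\Phi)\le E_D(\varphi)$. So the three "if" statements follow from Lemma 2.1 and Theorems 2.2 and 2.3. For the converses we apply Proposition 2.5.

(a) If $\varphi$ is not a polynomial, then $\mathcal R_{n_j}/b_{n_j}\ge e^{KD_j}/16\to\infty$.

(b) If $\varphi$ has no entire extension, there are $\alpha>0$ and an infinite set $\mathcal N$ on which $e^{-\sqrt D}E_D(\varphi)\ge e^{-\alpha D}$. Fix $\gamma\in(0,1)$ and take $K\ge1$ with $\gamma K>\alpha$. Then

$$\mathcal R_{n_j}/b_{n_j}^\gamma\ge t_j^{1-\gamma}e^{\gamma KD_j}/16,\tag{4.14}$$

and the right side tends to infinity because $t_j\ge e^{-\alpha D_j}$.

(c) If $\varphi$ has no holomorphic extension to a neighbourhood of $I$, then $\log E_D(\varphi)=o(D)$ along some infinite set $\mathcal N$. Take $K=1$. Then $\log t_j=o(D_j)$, so the right side of (4.14) tends to infinity for every $\gamma>0$. $\square$

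**Proof of Proposition 2.6:** Choose $n_1<n_2<\cdots$ with $c_{n_j}\le4^{-j}$. Divide $S_j=(2^{-j},2^{1-j}]$ into $n_j^2$ equal cells $S_{j,i}$. On the four quarters of each cell, let $\eta$ take the values $1,1,-1,-1$ and let $\zeta$ take the values $1,-1,1,-1$. Let $\mathcal F$ consist of the densities

$$f=1+(1-\lambda_j)\eta+w_{j,i}\zeta\ \text{ on }S_{j,i},\qquad|w_{j,i}|\le\lambda_j,\quad\sum_j\lambda_j\le1.$$

As before, $\mathcal F$ is compact and convex. Since $(|a+b|+|a-b|)/2=\max\{|a|,|b|\}$,

$$\Phi(f)=\int\eta f+\sum_{j,i}|S_{j,i}|\,\big(\lambda_j+|w_{j,i}|-1\big)_+.\tag{4.15}$$

For the lower bound, take $\lambda_j=1$, and compare $w_{j,\cdot}=0$ with independent uniform signs $w_{j,i}=\pm1$. The values of $\Phi$ differ by $2^{-j}$, and the cell probabilities agree. Given the cells of the $n_j$ observations, the two laws of the data coincide unless two observations share a cell of $S_j$. That event has probability at most $\binom{n_j}2n_j^{-2}\le1/2$. The testing argument of Step 3 above gives $\mathcal R_{n_j}\ge2^{-j}/8$, so $(c_n)$ is not a uniform rate.

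For the upper bound, note that $1-\lambda_j=|S_j|^{-1}\int_{S_j}\eta f$ and $w_{j,i}=|S_{j,i}|^{-1}\int_{S_{j,i}}\zeta f$. Estimate $\int\eta f$, $\lambda_j$ and $w_{j,i}$ through the corresponding sample means, truncating the estimates to $[-1,1]$. Substitute them into (4.15), keeping only the terms with $j\le J_n$. By Hoeffding's inequality, we may let $J_n\to\infty$ so slowly that, for every $f$, all retained parameter estimates are accurate to within $1/6$ with probability at least $1-n^{-k}$.

On that event, each term with $\lambda_j\le1/3$ vanishes both in (4.15) and in the estimator. A fixed $f$ has at most two indices with $\lambda_j>1/3$, and they are retained for large $n$. Their finitely many terms and the first integral are estimated with $k$-th moment error $O(n^{-k/2})$. The estimator is bounded, so the complementary event contributes $O(n^{-k})$. Hence $(n^{-1/2})$ is an individual rate. $\square$
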